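# Limits of stability tests for directed formation control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish limits of two tests for the directed distance-based formation controller. In each dimension $d\ge2$, the quadratic certificate of Theran, Zelazo and Sidman holds at all generic targets for only one oriented rigid graph on three or more agents, the directed triangle. For minimally rigid graphs in the plane, their admissibility condition is sharp: we construct stable targets for every admissible orientation. For these orientations with unit gains, deciding whether a stable target lies within a coordinatewise tolerance of a given configuration is $\exists\mathbb R$-complete, and the best convergence rate there can be doubly exponentially small.

## 1. Introduction

In distance-based formation control, a team of agents forms a shape by regulating some of its pairwise distances. When both ends of every edge take part, the gradient controller is locally exponentially stable at every infinitesimally rigid target (Krick et al., 2009). One Lyapunov function, the squared norm of the edge error, serves for all these targets.

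With directed sensing, only one agent regulates each distance, and stability depends on the target. Hendrickx et al. (2007) introduced persistence as a directed counterpart of rigidity, and Yu et al. (2009) stabilized minimally persistent leader–first-follower formations in the plane by adapting gain matrices to the target. For the controller with unit gains, Theran et al. (2025) gave two tests. Positivity of a quadratic form on edge space is sufficient for stability at a given target. Admissibility, a property of the directed graph, is necessary for a stable target to exist. They asked for a classification of the admissible orientations, for families on which the quadratic certificate holds generically, and whether the certificate is necessary.

The closest later work is by Theran et al. (2026). They characterize stability at a given target spectrally and use the certificate to design edge gains. They also prove that an admissible *acyclic* orientation is stable at every generic target, and they treat acyclic extensions of a formation already known to be stable. These results do not decide whether an admissible orientation with directed cycles has any stable target.

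In this work, we study how far the two tests can be taken.

- **The certificate.** In each dimension $d\ge2$, the directed triangle is the only oriented rigid graph on at least three vertices for which the certificate holds generically. No fixed choice of gains or of inner product on edge space gives another (Theorem 1).
- **Admissibility.** For minimally rigid graphs in the plane, admissibility is equivalent to persistence and to the existence of a stable target. The targets we construct are stable for all positive gains (Theorem 2).
- **Stable targets near a desired shape.** For the same graphs, with unit gains and a given orientation, deciding whether a box around a given configuration contains a stable target is $\exists\mathbb R$-complete. A box can also contain stable targets whose rates are all doubly exponentially small in the number of agents (Theorem 3).

The last result means that, unless $\mathrm P=\mathrm{NP}$, admissibility has no exact polynomial-time refinement that accounts for where the agents should be. Section 2 fixes the setting, and Sections 3–5 prove the three theorems.

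*Notations:* We write $A\succ0$ when $A$ is symmetric and positive definite. A matrix is *positive stable* if all its eigenvalues have positive real part. The all-ones vector is $\mathbf 1$, and $\mathbf 1_a$ is the indicator vector of the index $a$. For $f,g\in\mathbb R^2$, we put $[f,g]=f_1g_2-f_2g_1$.

## 2. The Directed Formation Control Problem

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph on $n$ vertices, with each edge oriented in exactly one direction. If $e=i\to j$, we say that $i$ *senses* $j$. For a configuration $p\in(\mathbb R^d)^n$, put $u_e=p_i-p_j$ and $F(p)=(\|u_e\|^2)_{e\in\mathcal E}$.

Row $e$ of the rigidity matrix $R(p)$ contains $u_e^\top$ in the columns of $i$ and $-u_e^\top$ in those of $j$. The matrix $\vec R(p)$ keeps only the first of these blocks. The directed controller for a target $p^*$ is
$$
\dot p=-\vec R(p)^\top\Gamma\,\big(F(p)-F(p^*)\big),
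$$
where $\Gamma$ is a positive diagonal matrix of gains. Unless gains are mentioned, $\Gamma=I$.

We use standard facts about rigidity. A $d$-rigid graph is complete if $n\le d+1$. Otherwise it is $d$-connected, and $R(p)$ has rank $dn-\binom{d+1}2$ for generic $p$. It is *minimally* rigid if the rows of $R(p)$ are generically independent. In the plane, a minimally rigid graph has $2n-3$ edges, and any $k\ge2$ vertices span at most $2k-3$ edges. An orientation of such a graph is persistent exactly when all out-degrees are at most two (Hendrickx et al., 2007). It is then called *minimally persistent*.

### 2.1 The edge operator

The linearized edge error evolves on $\operatorname{Im}R(p^*)$ by $\dot\omega=-2Z\Gamma\omega$, where $Z=R\vec R^\top$ is evaluated at $p^*$. The entries of $Z$ are
$$
Z_{ef}=\begin{cases}
\ \ \langle u_e,u_f\rangle&\text{if }\operatorname{tail}(e)=\operatorname{tail}(f),\\
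-\langle u_e,u_f\rangle&\text{if }\operatorname{head}(e)=\operatorname{tail}(f),\\
\ \ 0&\text{otherwise.}
\end{cases}\tag{1}
$$
Grouping edges by the strong component of their tails makes $Z$ block triangular. The block of a one-vertex component is the Gram matrix of its outgoing edge vectors.

Let $o_v$ and $\iota_v$ be the sums of $\omega_eu_e$ over the edges leaving and entering $v$, respectively. Then
$$
\omega^\top Z\omega=\sum_{v\in\mathcal V}\langle o_v-\iota_v,\,o_v\rangle .\tag{2}
$$

### 2.2 Stability and admissibility

We call an infinitesimally rigid target *stable* if the restriction of $Z\Gamma$ to $\operatorname{Im}R$ is positive stable. At regular targets, this is equivalent to local exponential stability of the controller (Theran et al., 2026, Theorem II.7). The stable targets form an open set. For a minimally rigid graph, a target is stable exactly when the whole matrix $Z\Gamma$ is positive stable.

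Following Theran et al. (2025), an orientation is *algebraically admissible* if $Z|_{\operatorname{Im}R}$ is invertible at generic targets. It is *dynamically admissible* if, at generic targets, this restriction has no eigenvalue on the imaginary axis.

## 3. The Quadratic Certificate

The certificate of Theran et al. (2025, Theorem 3) asks that $\omega^\top Z\omega$ be positive definite on $\operatorname{Im}R$. We also allow gains and an arbitrary inner product $H\succ0$ on edge space, and consider
$$
q_p(\omega)=\omega^\top HZ(p)\Gamma\omega .
$$
This form is positive definite on $\operatorname{Im}R(p)$ exactly when $\omega^\top H\omega$ is a strict Lyapunov function for the linearized edge dynamics.

**Theorem 1 (Generic certificates).** Let $d\ge2$ and let $\mathcal G$ be a $d$-rigid graph with $n\ge3$. Fix an orientation that is not a directed triangle, a matrix $H\succ0$, and positive gains $\Gamma$. Then there is a nonempty open set of targets $p$ at which $q_p$ is not positive definite on $\operatorname{Im}R(p)$.

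For the directed triangle with $H=\Gamma=I$, the form is positive definite at every non-collinear target. $\triangle$

The positive case is the Lyapunov calculation of Cao et al. (2007). Indeed, for the directed triangle, (2) equals $\frac12\sum_v\|o_v-o_{v-1}\|^2=\frac12\|R^\top\omega\|^2$.

The theorem implies that the certificate misses an open set of stable targets for every admissible acyclic orientation with $n\ge3$ and $d\ge2$. It can even miss all of them.

**Example 1 (Stable but never certified).** In the plane, take the edges $2\to1$, $3\to1$, $3\to2$, and add eight agents that each sense $2$ and $3$. The diagonal blocks of $Z$ are Gram matrices, so every target in general position is stable.

Fix an infinitesimally rigid target. Let $w_1,\dots,w_8$ be unit vectors along the edges entering $3$, and let $z$ be any unit vector. Choose $\omega$, supported on the edges at $3$, so that $o_3=z$ and the $k$th entering edge has $\omega_eu_e=\frac12\langle w_k,z\rangle w_k$. By (2),
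$$
\omega^\top Z\omega=1-\tfrac14\sum_{k=1}^8\langle w_k,z\rangle^2 .
$$
The values for two orthogonal unit vectors $z$ sum to zero. Hence the certificate with $H=\Gamma=I$ fails. $\lozenge$

### 3.1 Proof of Theorem 1

Suppose that $q_p$ is positive definite on $\operatorname{Im}R(p)$ for a dense set of targets. We show that the orientation is a directed triangle. By continuity,
$$
q_p(R(p)z)\ge0\qquad\text{for all }p,z\in(\mathbb R^d)^n.\tag{3}
$$
Let $B$ be the edge–vertex incidence matrix, with $+1$ at tails and $-1$ at heads, and let $B_+$ be its positive part. Note that $\mathcal G$ is 2-connected.

*Passing to a line.* Fix $x\in\mathbb R^n$ with distinct entries, and put $X=\operatorname{diag}(Bx)$ and $A=XB$. At the collinear configuration $(x,0,\dots,0)$, the form is
$$
q(\omega)=\langle A^\top H\omega,\ \beta(\omega)\rangle,\qquad\text{where }\beta(\omega)=B_+^\top X\Gamma\omega .
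$$
Take an edge $e=i\to j$, a vector $\xi\in\mathbb R^n$ and a number $t$. Listing one coordinate direction at a time, set
$$
p=(x,\ \varepsilon\mathbf 1_i,\ 0,\dots,0),\qquad z=(\xi,\ -t\varepsilon^{-1}\mathbf 1_j,\ 0,\dots,0).
$$
Then $R(p)z=A\xi+t\mathbf 1_e$ for all $\varepsilon\ne0$. Letting $\varepsilon\to0$ in (3) shows that $q\ge0$ on $\operatorname{Im}A+\mathbb R\mathbf 1_e$.

Edge space is the $H$-orthogonal direct sum of $\operatorname{Im}A$ and $\operatorname{Ker}A^\top H$. Let $\kappa_e$ be the component of $\mathbf 1_e$ in the second summand. For all $\xi$ and $t$,
$$
0\le q(A\xi+t\kappa_e)=q(A\xi)+t\,\langle A^\top HA\xi,\ \beta(\kappa_e)\rangle .
$$
The coefficient of $t$ must vanish, so $\beta(\kappa_e)\in\operatorname{Ker}A^\top HA=\mathbb R\mathbf 1$. The vectors $\kappa_e$ span $\operatorname{Ker}A^\top H=H^{-1}X^{-1}\operatorname{Ker}B^\top$. With $K=\Gamma H^{-1}$, we conclude that
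$$
B_+^\top XKX^{-1}c\in\mathbb R\mathbf 1\qquad\text{for all }c\in\operatorname{Ker}B^\top.\tag{4}
$$
This applies to the signed indicator vector $c$ of any cycle of $\mathcal G$, directed or not.

*The matrix $K$ is diagonal.* Fix $e=i\to j$ and a cycle vector with $c_e=1$. Multiply (4) by $x_i-x_j$ and let $x_i\to x_j$, keeping all other pairs of entries distinct. It follows that the linear forms
$$
\ell_v(x)=\sum_{f=v\to a}K_{fe}\,(x_v-x_a),\qquad v\in\mathcal V,
$$
have a common restriction $\ell$ to the hyperplane $x_i=x_j$.

If $\ell$ involved $x_a$ for some $a\notin\{i,j\}$, every other vertex would sense $a$. Then $a$ would sense nobody, giving $\ell=\ell_a=0$, a contradiction. So $\ell$ involves only the common value $x_i=x_j$. Since it vanishes on $\mathbf 1$, it is zero.

Suppose that $K_{fe}\ne0$ for some $f=v\to a$ other than $e$. The term $-K_{fe}x_a$ of $\ell_v$ can cancel on the hyperplane only if $v$ senses both ends of $e$. In particular, $v$ senses $i$. Since $H^{-1}$ is symmetric, we also have $K_{ef}\ne0$. Exchanging $e$ and $f$ shows that $i$ senses $v$, which is impossible in an orientation. Thus $K$ is diagonal, with positive diagonal entries.

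*Cycles.* Condition (4) now says that $B_+^\top Kc$ is constant for every cycle. Its entry at $v$ is zero if no edge of the cycle leaves $v$, and nonzero if exactly one does.

Suppose some vertex has both an entering and a leaving edge. By 2-connectivity, these two edges lie on a common cycle. The constant for this cycle is nonzero, so every vertex of $\mathcal G$ is the tail of one of its edges. It is therefore a directed Hamiltonian cycle. If $n\ge4$, rigidity forces a chord. The chord and one arc of the cycle form a directed cycle that misses a vertex, and its vector $B_+^\top Kc$ is not constant. Hence $n=3$, and we have the directed triangle.

Otherwise every vertex is a source or a sink. Then $\mathcal G$ is bipartite, so it is not complete and is $d$-connected. Each source senses at least $d$ sinks, and the columns of $\vec R$ belonging to sinks vanish. Therefore
$$
\operatorname{rk}\vec R\le dn-d^2<dn-\tbinom{d+1}2 .
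$$
On an open dense set of targets, $\vec R^\top\Gamma$ thus annihilates a nonzero vector of $\operatorname{Im}R$. This contradicts our assumption. $\square$

## 4. From Admissibility to Stable Targets

Theorem 1 rules out one certificate for all generic targets. We now show that, for minimally rigid graphs in the plane, a weighted certificate holds at *some* targets whenever admissibility permits.

**Theorem 2 (Admissibility is sufficient).** Let $d=2$ and let $\mathcal G$ be minimally rigid with $n\ge2$. The following are equivalent for an orientation of $\mathcal G$.

- (a) It is persistent, that is, all out-degrees are at most two.
- (b) It is algebraically admissible.
- (c) It is dynamically admissible.
- (d) It has a stable target.
- (e) For some positive diagonal $W$, we have $WZ+Z^\top W\succ0$ on a nonempty open set of targets.

The targets in (e) are stable for all positive gains, and a rational one can be found in expected polynomial time. $\triangle$

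The proof makes one tree nearly horizontal and another nearly vertical. Specializing trees to coordinate directions is a device from undirected rigidity theory (Whiteley, 1988; Tay, 1993). The realization step is Whiteley's parallel redrawing argument; see also Streinu and Theran (2010). To respect the orientation, we use the branching theorem of Edmonds (1973):

> A directed multigraph has $k$ arc-disjoint spanning trees directed towards a vertex $r$ if and only if at least $k$ arcs leave every nonempty vertex set that avoids $r$.

**Proof.** If (e) holds, then $\Gamma W$ is a Lyapunov matrix for $Z\Gamma$, because $\Gamma(WZ+Z^\top W)\Gamma\succ0$. This gives (d) and the statement about gains. The implication (d)$\Rightarrow$(c) is Theorem 4 of Theran et al. (2025); see also Theran et al. (2026, Theorem III.3). Clearly (c) implies (b). A vertex of out-degree at least three makes the rows of $\vec R$ dependent, so (b) implies (a). We now assume (a) and prove (e).

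*Two trees.* Add a vertex $r$, together with auxiliary arcs to $r$ that raise every other out-degree to two. Any $k\ge1$ vertices of $\mathcal G$ span at most $2k-2$ edges, so at least two arcs leave them. By Edmonds' theorem, the $2n$ arcs split into two spanning trees directed towards $r$. Call them horizontal and vertical. Every vertex of $\mathcal G$ has one outgoing arc in each.

For $e\in\mathcal E$, let $e^+$ be the next arc in the same tree. Define weights, starting from the leaves, by
$$
W_f=1+\sum_{e:\,e^+=f}W_e .
$$
These are subtree sizes, so $1\le W_f\le n$.

*The certificate near the axes.* For arbitrary vectors $w=(w_e)_{e\in\mathcal E}$, let $Z[w]$ be the matrix (1) with $w_e$ in place of $u_e$. Put $w_e=(1,\sigma_e)$ on horizontal edges and $w_e=(\sigma_e,1)$ on vertical edges.

At $\sigma=0$, the resulting matrix $Z_0$ satisfies $(Z_0\omega)_e=\omega_e-\omega_{e^+}$, where $\omega$ is extended by zero to the auxiliary arcs. The recursion for $W$ gives
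$$
2\,\omega^\top WZ_0\,\omega=\|\omega\|^2+\sum_eW_e(\omega_e-\omega_{e^+})^2\ge\|\omega\|^2 .
$$
Now let $|\sigma_e|\le\delta:=1/(12n^2)$ for all $e$. Each row of $Z[w]-Z_0$ has at most four nonzero entries, each of size at most $2\delta$. Thus $\|Z[w]-Z_0\|\le6\delta\sqrt n$, and $2\|W\|\,\|Z[w]-Z_0\|<1$. It follows that
$$
WZ[w]+Z[w]^\top W\succ0 .\tag{5}
$$

*Realizing the directions.* With $p_1=0$, the conditions $[w_e,p_i-p_j]=0$ for $e=i\to j$ are $2n-3$ linear equations in $2n-2$ unknowns. The signed maximal minors of their coefficient matrix give a solution $p(w)$ that is linear in each $w_e$.

Take a generic configuration $\bar p$ with $\bar p_1=0$, and set $w_e=\bar p_i-\bar p_j$. The coefficient matrix is then $R(\bar p)$, with each pair of columns rotated by a right angle and the first pair deleted. Deleting this pair does not lower the rank, since translations lie in the kernel. So the rank is $2n-3$, and $p(w)$ is a nonzero multiple of $\bar p$.

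Consequently no edge vector of $p(w)$ vanishes identically in $w$. By homogeneity in each $w_e$, none vanishes identically in $\sigma$. Choose $\sigma\in[-\delta,\delta]^{\mathcal E}$ at which all are nonzero. Then $u_e=t_ew_e$ with $t_e\ne0$, and (1) gives
$$
Z(p(w))=T\,Z[w]\,T,\qquad T=\operatorname{diag}(t_e).
$$
Since $T$ commutes with $W$, (5) yields $WZ+Z^\top W\succ0$ at $p(w)$, and hence on a neighborhood. This proves (e).

Finally, the trees can be found in polynomial time. The excluded $\sigma$ lie in the zero set of a nonzero polynomial of degree less than $4n^2$. By the Schwartz–Zippel lemma, drawing each $\sigma_e$ from $8n^2$ equally spaced values in $[-\delta,\delta]$ succeeds with probability at least $1/2$. $\square$

Example 1 shows that the weights in (e) are needed. The next example shows that admissibility does not imply (e) in three dimensions.

**Example 2 (No weighted certificate in space).** Let $d=3$. Start with an acyclic triangle on $1,2,3$, and add six agents with the following out-neighbors:
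$$
\begin{array}{lll}
a\to1,2,3, & b\to1,2,c, & c\to1,3,u,\\
u\to a,b,v, & v\to a,b,w, & w\to a,b,u.
\end{array}
$$
This graph has $9$ vertices and $21$ edges. The vertices $a,b,u,v,w$ form two tetrahedra with a common face, so they generically fix the distance from $a$ to $b$. At a generic target, an infinitesimal flex vanishing at $1,2,3$ therefore vanishes in turn at $a,b,c,u,v,w$. Thus the graph is minimally rigid. The block of $Z$ for the six added agents is a product of two generically invertible $18\times18$ matrices, so the orientation is algebraically admissible.

The principal submatrix for the edges leaving $u,v,w$ is likewise a product of two $9\times9$ matrices. The factor coming from $R$ is always singular, because $u,v,w$ can rotate about a line through $a$ and $b$. If $WZ+Z^\top W\succ0$ or $Z\Gamma+\Gamma Z^\top\succ0$, then every principal submatrix of $Z$ is invertible. So no diagonal weights or gains give a certificate at any target. $\lozenge$

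## 5. Stable Targets Near a Given Shape

In practice a nominal shape is given, and the designer may only adjust it within some tolerance. We show that this changes the complexity of the existence question.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities. It contains NP. Blondel and Tsitsiklis (1997) proved that deciding whether an interval family of matrices contains a stable one is NP-hard. Here the entries cannot be varied independently, since they all come from one configuration through (1).

**Theorem 3 (Adjusting a target is hard).** Let $d=2$ and $\Gamma=I$. There are a rational $\tau>0$ and a finite set $\Pi\subset\mathbb Q^2$ with the following properties. Call an *instance* a minimally persistent graph with an infinitesimally rigid configuration $p^0\in\Pi^n$, in which non-adjacent agents may coincide. Put $\mathcal B=\{p:\|p-p^0\|_\infty\le\tau\}$.

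- (I) Deciding whether $\mathcal B$ contains a stable target is $\exists\mathbb R$-complete.
- (II) For every $k\ge1$ there is an instance with $n=O(k)$ such that $\mathcal B$ contains stable targets, but at each of them $Z$ has an eigenvalue of modulus $O(2^{-2^k/8})$. In the same instance, every eigenvalue of the undirected operator $R(p^0)R(p^0)^\top$ is at least $n^{-O(1)}$. $\triangle$

Stability is an open condition, so the answer in (I) is unchanged if the target must be generic or have distinct points.

### 5.1 Rings

A *ring* is a directed cycle $v_1\to\cdots\to v_m\to v_1$ in which each $v_i$ senses exactly one further agent $a_i$, outside the cycle. With indices modulo $m$, put
$$
f_i=p_{v_i}-p_{v_{i+1}},\qquad g_i=p_{v_i}-p_{a_i}.
$$
We call $f_i$ a *side* and $g_i$ a *leg*. Assume that every $[f_i,g_i]$ is nonzero, and define the *loop gain*
$$
\gamma=\prod_{i=1}^m\frac{[f_{i-1},g_i]}{[f_i,g_i]} .\tag{6}
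$$
If $\gamma\ne0$, reversing the cycle replaces it by $1/\gamma$. Let $Z_C$ be the principal submatrix of $Z$ on the sides and legs.

**Lemma 1.** We have $\det Z_C=(1-\gamma)\prod_i[f_i,g_i]^2$. In particular, if $Z_C$ is positive stable, then $\gamma<1$. If consecutive sides are perpendicular and $0<\gamma<1$, then $Z_C$ is positive stable.

**Proof.** Write $Z_C=R_C\vec R_C^\top$, keeping only the columns of $v_1,\dots,v_m$. Both factors are square, so $Z_C$ has the characteristic polynomial of
$$
\vec R_C^\top R_C=D-UV^\top .
$$
Here $D$ is block diagonal with blocks $D_i=f_if_i^\top+g_ig_i^\top\succ0$. Column $i$ of $U$ contains $f_i$ in block $i$, and column $i$ of $V$ contains $f_i$ in block $i+1$.

The matrix $V^\top(sI+D)^{-1}U$ is a cyclic shift with weights $f_{i-1}^\top(sI+D_i)^{-1}f_i$. The matrix determinant lemma and the $2\times2$ adjugate formula give
$$
\det(sI+Z_C)=\prod_i\det(sI+D_i)-\prod_i\big(s\langle f_{i-1},f_i\rangle+[f_{i-1},g_i][f_i,g_i]\big).
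$$
Setting $s=0$ proves the first claim, since $\det D_i=[f_i,g_i]^2$.

If consecutive sides are perpendicular, the second product is the constant $\gamma\prod_i\det D_i$. For $\operatorname{Re}s\ge0$, the first product has modulus at least $\prod_i\det D_i$. So when $0<\gamma<1$ there is no root with $\operatorname{Re}s\ge0$. $\square$

### 5.2 Rings as inequalities

Our graphs have two *base agents*, at $(0,-10)$ and $(1,-10)$, with the second sensing the first. An *anchor* is an agent that senses both base agents. All other agents lie on disjoint rings, whose legs end at anchors. Such a graph has $2n-3$ edges and out-degrees at most two. The diagonal blocks of $Z$ are the ring blocks and Gram matrices. The latter are positive definite while the anchors stay off the line of the base agents.

Some anchors are *registers*. Every register has reference position $(1,0)$. A register at $(x,y)$ has three *readings*,
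$$
\rho_h=\frac{y+h}{hx},\qquad h\in\{2,3,6\}.
$$
The line from $(0,-h)$ to the register has slope $h\rho_h$. The pair $(\rho_2,\rho_6)$ is a local coordinate system near the reference position, where it equals $(1,1)$. Moreover,
$$
\rho_3=\tfrac12(\rho_2+\rho_6).\tag{7}
$$

A *test* is an inequality $M<1$ or $M>1$, where $M$ is a product of one, two or three readings of any registers.

We implement $M<1$ by a ring with four agents per factor. List the factors cyclically. For a factor of type $h$ followed by one of type $h'$, use the following four agents in order, with $N=200$.

| Reference position | Leg ends at |
|---|---|
| $(0,-h)$ | the register being read |
| $(0,N)$ | a new anchor at offset $(1,h)$ |
| $(N,N)$ | a new anchor at offset $(1,1)$ |
| $(N,-h')$ | a new anchor at offset $(1,1)$ |

For $M>1$, reverse the ring. The ring agents and the new anchors are the *private* agents of the test.

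Suppose the private agents are at their reference positions. The sides are then alternately vertical and horizontal. In (6), the side lengths and signs cancel. For the test $M<1$, what remains is the product of the leg slopes from rows one and three of the table, divided by those from rows two and four. Hence
$$
\gamma=M\ \text{ for the test }M<1,\qquad\gamma=1/M\ \text{ for the test }M>1.\tag{8}
$$

The private agents may also move within the tolerance. We choose their nominal positions so that this freedom cannot make $\gamma$ smaller than (8).

**Lemma 2.** There are $\tau$ and $\Pi$ such that every finite list of tests gives an instance of linear size with the following property. Register positions within $\tau$ of $(1,0)$ in each coordinate extend to a stable target in $\mathcal B$ if and only if they satisfy all the tests. Throughout $\mathcal B$, each loop gain is at least the value in (8), and all readings lie in $(\frac12,\frac32)$.

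**Proof.** We first check that, with all agents at their reference positions, $\log\gamma$ has a nonzero derivative in every private coordinate.

Both coordinates of every leg have absolute value between $1$ and $6$. With the sides held fixed, $\gamma$ is proportional to the slope of a given leg or to its reciprocal. So the derivative of $\log\gamma$ in either coordinate of a leg has size at least $1/6$. This settles the private anchors.

Moving a ring agent also changes two sides, which occur in four brackets of (6). Every side has length at least $N$, so each of these brackets contributes at most $6/N$ to the derivative. Since $24/N<1/6$, the derivative remains nonzero.

There are finitely many types of test. We can therefore fix a rational $\tau>0$ such that the following hold whenever all coordinates are within $2\tau$ of their reference values:

- these derivatives keep their signs;
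- the brackets in (6) are nonzero and $\gamma>0$;
- the Gram blocks are positive definite;
- all readings lie in $(\frac12,\frac32)$.

Define $p^0$ by leaving the base agents and registers at their reference positions, and shifting each private coordinate by $\tau$ in the direction that increases $\gamma$. Only finitely many points occur, and they form $\Pi$. At $p^0$ every ring has $\gamma>1$, so $Z(p^0)$ is invertible by Lemma 1. The rows of $R(p^0)$ are thus independent, and we have an instance.

For fixed register positions, $\gamma$ is monotone in each private coordinate on $\mathcal B$, and its minimum is attained at the reference positions. So $\gamma$ is at least the value in (8). A stable target has $\gamma<1$ on every ring, and therefore satisfies every test.

Conversely, suppose the tests hold. Place all agents other than the registers at their reference positions. This target lies in $\mathcal B$, and it is stable by (8) and Lemma 1. $\square$

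### 5.3 Proof of Theorem 3

*Arithmetic from tests.* Let $M,M'$ be products of at most two readings, the empty product being $1$. To impose $M<M'$, take a reading $\rho$ of a new register and use the tests $M\rho<1$ and $M'\rho>1$. If $M<M'$ and both are close to $1$, then $\rho=(MM')^{-1/2}$ satisfies both tests.

Represent variables $X_1,X_2,\dots$ by the readings $\rho_2$ of distinct registers. Consider an inequality
$$
M_1+M_2+M_3+M_4<M_1'+M_2'+M_3'+M_4',\tag{9}
$$
where each term is a product of at most two variables. Take new registers $a,b,c$ and impose
$$
M_1<\rho_2(a),\quad M_2<\rho_6(a),\quad M_3<\rho_2(b),\quad M_4<\rho_6(b),
$$
$$
\rho_3(a)<\rho_2(c),\qquad\rho_3(b)<\rho_6(c).
$$
By (7), these force $\rho_3(c)>\frac14\sum_iM_i$, and they allow the difference to be arbitrarily small. Three more registers $a',b',c'$, with the inequalities reversed, give $\rho_3(c')<\frac14\sum_iM_i'$ in the same way. Finally, impose $\rho_3(c)<\rho_3(c')$.

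This uses a bounded number of tests, and they imply (9). Conversely, every solution of (9) sufficiently close to $\mathbf 1$ extends to a solution of the tests with all readings close to $1$, and hence with all registers inside their boxes.

*Proof of (I).* We use the theorem of Mnëv (1988) in the following form (Shor, 1991; Matoušek, 2014):

> Given a sign $+$ or $-$ for every triple $i<j<l$, it is $\exists\mathbb R$-complete to decide whether there are points $(x_i,y_i)$ in the plane whose triangles have these orientations.

The orientation of a triangle is the sign of
$$
(x_iy_j+x_jy_l+x_ly_i+1)-(x_jy_i+x_ly_j+x_iy_l+1).
$$
Each sign condition thus has the form (9). Build the corresponding tests and apply Lemma 2. A stable target in $\mathcal B$ yields points with the prescribed orientations. Conversely, any such points can be translated and shrunk to lie arbitrarily close to $(1,1)$, and then they yield a stable target in $\mathcal B$. This proves hardness.

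For membership, Lyapunov's theorem shows that $p$ is stable exactly when some square matrix $S$ satisfies
$$
SS^\top Z(p)+Z(p)^\top SS^\top=I.
$$
Together with $p\in\mathcal B$, this is a polynomial system of polynomial size.

*Proof of (II).* We use repeated squaring, as Goodman et al. (1990) do for point configurations. Impose the tests $X_j>1$ for $0\le j\le k$, together with
$$
X_{j+1}+X_j+X_j+1<X_j^2+1+1+1\qquad(0\le j<k).
$$
These have the form (9), and they say that $X_{j+1}-1<(X_j-1)^2$. There are solutions arbitrarily close to $\mathbf 1$, so $\mathcal B$ contains stable targets. The instance has $O(k)$ agents.

At any stable target in $\mathcal B$ we have $0<X_0-1<\frac12$, and hence $0<X_k-1<2^{-2^k}$. The ring for the test $X_k>1$ has $1/X_k\le\gamma<1$. By Lemma 1, its $8\times8$ block has determinant $O(2^{-2^k})$. One of its eigenvalues therefore has modulus $O(2^{-2^k/8})$.

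It remains to bound the undirected operator. The matrix $Z(p^0)$ has bounded entries and is block triangular with three levels: the base, the anchors and the rings. Each level is a direct sum of invertible matrices from a fixed finite list. Hence $\|Z(p^0)^{-1}\|=n^{O(1)}$. Since
$$
\|\omega\|\le\|Z^{-1}\|\,\|\vec R\|\,\|R^\top\omega\|\qquad\text{for all }\omega,
$$
the least eigenvalue of $RR^\top$ at $p^0$ is at least $n^{-O(1)}$. $\square$

## 6. Further directions

We do not know whether dynamic admissibility guarantees a stable target, with unit gains, for graphs with redundant edges or in dimension $d\ge3$. The proof of Theorem 2 prescribes a direction for every edge, which is in general impossible in these cases. Example 2 shows that a proof in three dimensions based on algebraic admissibility could not use a diagonal Lyapunov matrix.

Theorem 2 also gives no useful bound on the ratio of the longest to the shortest edge. It would be interesting to know whether every minimally persistent graph in the plane has a stable target for which this ratio is polynomial in $n$.
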